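\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\conv}{conv}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ox}{\mathcal{O}_{\mX}}
\newcommand{\oy}{\mathcal{O}_{\mY}}
\newcommand{\ax}{\alpha_{\mX}}
\newcommand{\ay}{\alpha_{\mY}}
\newcommand{\qx}{Q_{\mX}}
\newcommand{\qy}{Q_{\mY}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Oracle Complexity of Blackwell's Approachability\\ with Approximation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
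\maketitle

\begin{abstract}
Garber and Massalha studied Blackwell's approachability problem when the action sets of the player and the adversary are given by approximation oracles with ratios $\ax\ge1\ge\ay$. They approach the downward closure of the target, scaled by $\ax\ay^{-1}$, at the dimension-free rate $O(1/\sqrt T)$, with $O(T^3)$ calls to one oracle and $O(T^2)$ calls to the other. We ask how the scaling factor, the number of rounds and the two numbers of calls can be traded against one another, and we determine all the optimal exponents. There are just two ways to reach distance $\epsilon$. The first has scaling $\ax\ay^{-1}$ and takes $\epsilon^{-2}$ rounds and $\epsilon^{-4}$ calls to each oracle. The second has scaling $\ax$ and takes $\epsilon^{-4}$ rounds, $\epsilon^{-6}$ calls to the player's oracle, and none to the adversary's. Up to factors $\epsilon^{o(1)}$ in rounds and calls, every algorithm with a dimension-free guarantee is dominated by one of these two. In particular, the rate $O(1/\sqrt T)$ is attainable exactly when the scaling is at least $\ax\ay^{-1}$. It then takes $T^2$ calls to each oracle, and this exponent cannot be lowered, even with exact oracles and an arbitrarily large constant scaling.
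\end{abstract}

\section{Introduction}
Blackwell's approachability problem \cite{blackwell} is a repeated game with vector-valued losses. In round $t$ a player chooses $x_t$ from a convex and compact set $\mX$, an adversary replies with $y_t$ from a convex and compact set $\mY$, and the player incurs a bi-linear loss $\ell(x_t,y_t)$. A convex target set $S$ is \textit{approachable} if the player can drive the average loss to $S$ against every adversary.

Garber and Massalha \cite{gm} considered games in which linear optimization over the action sets is hard. For example, the player may choose vertex covers of a graph while the adversary chooses cuts. Each set is then accessed through an approximation algorithm, with ratio $\ax\ge1$ for minimizing over $\mX$ and ratio $\ay\le1$ for maximizing over $\mY$. For non-negative games they proved that the player can approach $(\ax\ay^{-1}S)_\downarrow$, the downward closure of the scaled target, at rate $O(1/\sqrt T)$. Their algorithm makes $O(T^3)$ calls to the player's oracle and $O(T^2)$ calls to the adversary's. The constants depend on the ratios and on Euclidean radii, but not on the dimensions.

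This guarantee involves four costs: the scaling factor, the number of rounds, and the two numbers of oracle calls. It is natural to expect that they can be exchanged. A player who already accepts a factor of $2$ might accept a factor of $100$ in return for far fewer calls. A player with time to spare might watch the adversary instead of running an algorithm for the adversary's set. Also, the algorithm solves a scalar game in each round, and consecutive games are almost identical, so one might hope to share the work between them. We ask which of these exchanges are possible.

We show that there are only two undominated options. Up to constants, their costs for reaching distance $\epsilon$ are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & scaling & rounds & calls for $\mX$ & calls for $\mY$\\ \hline
simulating the adversary & $\ax\ay^{-1}$ & $\epsilon^{-2}$ & $\epsilon^{-4}$ & $\epsilon^{-4}$\\
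observing the adversary & $\ax$ & $\epsilon^{-4}$ & $\epsilon^{-6}$ & $0$
\end{tabular}
\end{center}
The first row improves the $O(T^3)$ calls of \cite{gm} to $T^2$. Our lower bound shows that a constant scaling larger than $\ax\ay^{-1}$ improves none of the exponents, while any smaller scaling forces the player into the second row. It also shows that observation is a poor substitute for the adversary's oracle: however long the game, a player who gives up this oracle needs $\epsilon^{-6+o(1)}$ calls to their own.

Most of the work is in the lower bound. The difficulty is that non-negative losses cannot cancel, and a large scaling of the target absorbs any fixed multiplicative disadvantage of the player. We construct a game which, for any given scaling, forces the player to play well in about $\epsilon^{-2}$ unrelated scalar games, one after the other. Each of them has about $\epsilon^{-2}$ secrets. The player can read the secrets in advance from the adversary's oracle. Otherwise the adversary discloses them one at a time, and each disclosure makes the player pay for about $\epsilon^{-2}$ new pure actions. The product of these three quantities is the $\epsilon^{-6}$ in the table.

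Our algorithms are assembled from known ideas. The outer loop is the reduction of approachability to online learning \cite{abh,shimkin}, as in \cite{gm}. Holding its direction fixed over blocks of rounds, which gives rate $T^{-1/4}$ against an unknown adversary set, is due to Mannor, Perchet and Stoltz \cite{mps}; see also Marinov et al.\ \cite{marinov}. Infeasible iterates that are dominated by feasible points come from online linear optimization with approximation algorithms \cite{kkl,garber,hhll}. With exact oracles, a single scalar game is known to be solvable with $O(\epsilon^{-2})$ calls \cite{cjn}, and our backlog vector resembles the queue of Asgari and Neely \cite{an}.

Finally, the closest lower bounds concern projection-free online convex optimization, in which the dimension-free average regret after $Q$ calls to an exact linear oracle is at least of order $Q^{-1/4}$; see Aggarwal \cite{aggarwal} and the references therein. Those bounds involve one oracle and an unscaled benchmark. They do not address scaled targets or the adversary's oracle, and the exponent $1/6$ does not arise there. Our construction also uses two classical devices: the halving rule \cite{littlestone}, and the sparsity argument behind lower bounds for the Frank--Wolfe method \cite{jaggi}.

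\section{Preliminaries}
\subsection{Notation}
All vector norms are Euclidean, and inequalities between vectors are coordinate-wise. We write $\mB(R)$ for the ball of radius $R$ about the origin and $\mB_+(R)$ for its non-negative part, omitting $R$ when $R=1$. The projection onto a closed convex set $C$ is $\Pi_C$, the distance to it is $d(\cdot,C)$, and its support function is $h_C$. The downward closure of $C$ is $C_\downarrow=\{z: z\le c \text{ for some } c\in C\}$. For compact convex $C$,
\begin{equation}\label{eq:dist}
d(z,C_\downarrow)=\max_{w\in\mB_+}\{\ip wz-h_C(w)\}.
\end{equation}
Standard basis vectors are denoted $e_i$, indicator vectors $\one_H$, and $[n]=\{1,\dots,n\}$.

\subsection{Blackwell's Approachability}
A \textit{Blackwell instance} $(\mX,\mY,\ell,S)$ consists of convex and compact sets $\mX\subset\reals^n$, $\mY\subset\reals^m$, $S\subset\reals^d$ and a bi-linear map $\ell:\reals^n\times\reals^m\to\reals^d$. We write $\bar\ell_T=\frac1T\sum_{t\le T}\ell(x_t,y_t)$. For $w\in\reals^d$, let $A_w$ be the matrix with $x^\top A_wy=\ip w{\ell(x,y)}$.

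\begin{theorem}[Blackwell \cite{blackwell}]\label{thm:blackwell}
The following are equivalent:
\begin{enumerate}
\item[i.] $S$ is approachable;
\item[ii.] for every $w$ there is $x_w\in\mX$ with $x_w^\top A_wy\le h_S(w)$ for all $y\in\mY$;
\item[iii.] for every $y\in\mY$ there is $x\in\mX$ with $\ell(x,y)\in S$.
\end{enumerate}
\end{theorem}

\section{Setup and Main Result}
We use the setting of \cite{gm}, with all radii normalized to one. The ratios $\ax\ge1\ge\ay>0$ are fixed throughout.

\begin{assumption}\label{ass}
We have $\mX\subseteq\mB_+$, $\mY\subseteq\mB_+$ and $S\subseteq\mB$. The set $S$ is approachable. The map $\ell$ is non-negative on $\reals^n_+\times\reals^m_+$, and $\|\ell(x,y)\|\le\|x\|\|y\|$ for all $x,y$.
\end{assumption}

\begin{definition}[approximation oracles]
The oracles are maps $\ox:\reals^n_+\to\mX$ and $\oy:\reals^m_+\to\mY$ that satisfy, for all non-negative $c$,
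\[
\ip c{\ox(c)}\le\ax\min_{x\in\mX}\ip cx,\qquad \ip c{\oy(c)}\ge\ay\max_{y\in\mY}\ip cy.
\]
\end{definition}

\begin{definition}[minimax error]\label{def:player}
A \textit{$(T,\qx,\qy)$-player} is a possibly randomized algorithm for $T$ rounds. It is given $\ell$ and $S$, observes each $y_t$ after playing $x_t$, and makes at most $\qx\ge1$ calls to $\ox$ and $\qy\ge0$ calls to $\oy$ in total. The budgets may be infinite, and other computation is free. On every instance satisfying Assumption \ref{ass}, with any valid oracles, it must play $x_t\in\mX$ almost surely. For $\rho>0$ let
\[
\mathcal E_\rho(T,\qx,\qy)=\inf\,\sup\ \E\,d\big(\bar\ell_T,(\rho S)_\downarrow\big).
\]
The infimum is over $(T,\qx,\qy)$-players. The supremum is over such instances of any dimensions, their oracles, and adversaries.
\end{definition}
As in \cite{gm}, the adversary moves after the player and may depend on $x_t$. For deterministic players this is the same as taking the worst fixed sequence $y_1,\dots,y_T$.

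To state the result, put
\[
N_{\rm sim}=\min\{T,\ \qx^{1/2},\ \qy^{1/2}\},\qquad N_{\rm obs}=\min\{T^{1/2},\ \qx^{1/3}\}.
\]

\begin{theorem}[main result]\label{thm:main}
If $\rho<\ax$, then $\mathcal E_\rho\ge\frac12(1-\rho/\ax)$ for all budgets. If $\rho\ge\ax$, let
\[
N_*=\begin{cases}N_{\rm obs}&\text{if }\rho<\ax\ay^{-1},\\ \max\{N_{\rm sim},N_{\rm obs}\}&\text{if }\rho\ge\ax\ay^{-1}.\end{cases}
\]
Then for every $\eta>0$ there is $c=c(\eta,\rho,\ax,\ay)>0$ such that, for all $T,\qx,\qy$,
\[
c\,N_*^{-1/2-\eta}\ \le\ \mathcal E_\rho(T,\qx,\qy)\ \le\ 12\rho\,N_*^{-1/2}.
\]
The upper bound is attained by deterministic algorithms that access $S$ only by linear optimization. The lower bound holds on instances of dimension polynomial in $N_*$, with degree depending on $\eta$.
\end{theorem}

\paragraph*{What does the optimal rate cost?}
Since $N_{\rm obs}\le\sqrt T$, error $O(1/\sqrt T)$ requires $\rho\ge\ax\ay^{-1}$ and $\qx,\qy\ge T^{2-o(1)}$. For $\ax\le\rho<\ax\ay^{-1}$ the best rate is $T^{-1/4+o(1)}$, even with unlimited calls. With one call per round to each oracle, the best rate is $T^{-1/4+o(1)}$ at scaling $\ax\ay^{-1}$ or more, and $T^{-1/6+o(1)}$ in the range $\ax\le\rho<\ax\ay^{-1}$.

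Like the guarantees in \cite{gm}, these statements are dimension-free. They do not exclude better exponents at the price of polynomial factors in $n,m,d$. The upper bound is proved as Theorem \ref{thm:upper} and the lower bound as Theorem \ref{thm:lower}.

\section{Approachability by Simulation and by Observation}
\subsection{Online gradient descent}
We need gradient descent with weighted rounds and with extra moves that do not increase the distance to the comparator. The proof is the usual one \cite{zinkevich} and appears in the appendix.

\begin{lemma}\label{lem:ogd}
Let $p_1,\dots,p_N\in[0,2/N]$ sum to one, let $\|c_i\|\le G$, and let $z^*\in\mB_+(R)$. Suppose that $z_1'=0$ and that, for all $i$,
\[
\|z_i-z^*\|\le\|z_i'-z^*\|,\qquad z_{i+1}'=\Pi_{\mB_+(R)}\Big(z_i-\tfrac{R\sqrt N}{G}\,p_ic_i\Big).
\]
Then $\sum_ip_i\ip{c_i}{z_i-z^*}\le 3RG/(2\sqrt N)$.
\end{lemma}

To \textit{split} an interval of at least $N$ rounds is to divide it into $N$ consecutive parts whose lengths differ by at most one. The \textit{share} of a part is its fraction of the interval. Each share is at most $2/N$.

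\subsection{An infeasible step with one oracle call}
We replace the Frank--Wolfe projections of \cite{gm} by the following step. It keeps an infeasible point $z$ and a backlog $b$, which records by how much the oracle's answers have exceeded $z$.

\begin{algorithm}[H]
\caption{$\textsc{Cut}(z,b)$, for $z,b\in\reals^n_+$}
\begin{algorithmic}[1]
\STATE $v\gets\ox(b)$
\STATE \textbf{if} $\ip b{v-z}>0$ \textbf{then} $z\gets z+\ip b{v-z}\,b/\|b\|^2$
\STATE $b\gets\max\{b+v-z,\,0\}$ \COMMENT{coordinate-wise}
\RETURN $(z,b,v)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cut}
i. A call to \textsc{Cut} decreases no coordinate of $z$, and does not increase the distance from $z$ to any point of $\ax\mX$.

ii. Consider $N$ calls in which $b$ starts at $0$ and is passed from each call to the next. Suppose that the first input $z$ lies in $\mB_+(\ax)$, and that every later one either lies in $\mB_+(\ax)$ or is the preceding output. Then the outputs $(z_j,b_j,v_j)$ satisfy
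\[
\Big\langle c,\frac1N\sum_{j=1}^N(v_j-z_j)\Big\rangle\le\frac{3\ax}{\sqrt N}\qquad\text{for all }c\in\mB_+.
\]
\end{lemma}
\begin{proof}
Line 2 adds a non-negative vector to $z$. It projects $z$ onto $\{x:\ip bx\ge\ip bv\}$, which contains $\ax\mX$ by the guarantee of the oracle. This proves i.

For ii, let $b_0=0$. Each $z_j$ is obtained from a point of $\mB_+(\ax)$ by such projections. Hence $\|z_j-\ax v_j\|\le2\ax$, and so $\|v_j-z_j\|\le3\ax$. After line 2 we have $\ip{b_{j-1}}{v_j-z_j}\le0$. Therefore
\[
\|b_j\|^2\le\|b_{j-1}+v_j-z_j\|^2\le\|b_{j-1}\|^2+9\ax^2,
\]
and $\|b_N\|\le3\ax\sqrt N$. By line 3, $\sum_j(v_j-z_j)\le b_N$, and the claim follows.
\end{proof}

\subsection{Two ways to play a block}
Fix a direction $w\in\mB_+$ and a block of rounds. The matrix $A_w$ has non-negative entries and spectral norm at most one, so $A_wy\in\mB_+$ for all $y\in\mY$. Our first procedure computes one action for the whole block. It can put infeasible points to $\oy$, so it needs feasibility only on average, and one cut per gradient step is enough.

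\begin{algorithm}[H]
\caption{$\textsc{Simulate}(w,N)$}
\begin{algorithmic}[1]
\STATE $z\gets0$, $b\gets0$
\FOR{$i=1,\dots,N$}
\STATE $(z_i,b,v_i)\gets\textsc{Cut}(z,b)$
\STATE $\tilde y_i\gets\oy(A_w^\top z_i)$
\STATE $z\gets\Pi_{\mB_+(\ax)}(z_i-\ax N^{-1/2}A_w\tilde y_i)$
\ENDFOR
\STATE play $\bar v=\frac1N\sum_iv_i$ in every round of the block
\end{algorithmic}
\end{algorithm}

The second procedure takes its gradients from the real adversary, and therefore needs a feasible action before every gradient step.

\begin{algorithm}[H]
\caption{$\textsc{Observe}(w,N)$, for a block of at least $N$ rounds}
\begin{algorithmic}[1]
\STATE split the block into $N$ parts, with shares $p_1,\dots,p_N$; set $z\gets0$
\FOR{$i=1,\dots,N$}
\STATE set $b\gets0$ and repeat $(z,b,v)\gets\textsc{Cut}(z,b)$ for $N$ steps
\STATE let $z_i$ be the resulting $z$, and $\bar v_i$ the average of these $N$ points $v$
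\STATE play $\bar v_i$ throughout part $i$, and let $\tilde y_i$ be the adversary's average action there
\STATE $z\gets\Pi_{\mB_+(\ax)}(z_i-\ax\sqrt N\,p_iA_w\tilde y_i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Let $\rho_0=\ax\ay^{-1}$ for \textsc{Simulate} and $\rho_0=\ax$ for \textsc{Observe}. Both procedures play in $\mX$, and the average loss $\lambda$ over the block satisfies
\[
\ip w\lambda\le\rho_0h_S(w)+\frac{9\rho_0}{2\sqrt N}.
\]
\end{lemma}
\begin{proof}
Every action played is an average of answers of $\ox$. Put $p_i=1/N$ for \textsc{Simulate}, and let $x_w$ be as in Theorem \ref{thm:blackwell}. By Lemma \ref{lem:cut}.i we may apply Lemma \ref{lem:ogd} with $z^*=\ax x_w$, $R=\ax$ and $G=1$. Since $\tilde y_i\in\mY$, for both procedures
\begin{equation}\label{eq:inner}
\sum_ip_i\,z_i^\top A_w\tilde y_i\le\ax h_S(w)+\frac{3\ax}{2\sqrt N}.
\end{equation}
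For \textsc{Simulate} and any $y\in\mY$, Lemma \ref{lem:cut}.ii and the guarantee of $\oy$ give
\[
\bar v^\top A_wy\le\frac1N\sum_iz_i^\top A_wy+\frac{3\ax}{\sqrt N}\le\frac1{\ay}\sum_ip_i\,z_i^\top A_w\tilde y_i+\frac{3\ax}{\sqrt N}.
\]
For \textsc{Observe}, the $N$ points $z$ computed for part $i$ are all at most $z_i$. So Lemma \ref{lem:cut}.ii gives $\bar v_i^\top A_w\tilde y_i\le z_i^\top A_w\tilde y_i+3\ax/\sqrt N$, while $\ip w\lambda=\sum_ip_i\bar v_i^\top A_w\tilde y_i$. In both cases \eqref{eq:inner} completes the proof.
\end{proof}

The complete algorithm splits the $T$ rounds into $N$ blocks, with shares $p_k$, and sets $w_1=0$. It plays block $k$ by one of the two procedures with direction $w_k$, and obtains an average loss $\lambda_k$. It then computes $s_k\in\arg\max_{s\in S}\ip{w_k}s$ and sets
\[
w_{k+1}=\Pi_{\mB_+}\Big(w_k+\frac{\sqrt N}{2\rho_0}\,p_k(\lambda_k-\rho_0s_k)\Big).
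\]

\begin{theorem}\label{thm:upper}
With \textsc{Simulate}, this algorithm requires $T\ge N$ and makes $N^2$ calls to each oracle. With \textsc{Observe}, it requires $T\ge N^2$ and makes $N^3$ calls to $\ox$ and none to $\oy$. In both cases, for all $\rho\ge\rho_0$,
\[
d\big(\bar\ell_T,(\rho S)_\downarrow\big)\le8\rho_0/\sqrt N.
\]
\end{theorem}
\begin{proof}
The counts are immediate. Fix $w\in\mB_+$. Theorem \ref{thm:blackwell}.ii and non-negativity give $h_S(w)\ge0$, so $\rho h_S(w)\ge\rho_0\ip w{s_k}$ for all $k$. By Lemma \ref{lem:ogd} with $R=1$ and $G=2\rho_0$,
\[
\ip w{\bar\ell_T}-\rho h_S(w)\le\sum_kp_k\ip w{\lambda_k-\rho_0s_k}\le\sum_kp_k\ip{w_k}{\lambda_k-\rho_0s_k}+\frac{3\rho_0}{\sqrt N}.
\]
By Lemma \ref{lem:block} the last sum is at most $9\rho_0/(2\sqrt N)$. Now apply \eqref{eq:dist}.
\end{proof}
Taking $N=\lfloor N_*\rfloor\ge N_*/2$ gives the upper bound in Theorem \ref{thm:main}.

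\section{Forcing the Player to Play Many Separate Games}\label{sec:tree}
We turn to the lower bound. Time will be divided into $K$ epochs, each with its own scalar game. A pure action can take part in only a few of these games. If it does not take part in the game of the current epoch, it must put a unit of loss on a coordinate that it selects by guessing some future random bits. We arrange that such guessing is very cheap for a player who knows the distribution of the adversary's actions, and expensive for one who plays online. This section contains that combinatorial part of the construction.

Fix $\delta\in(0,1/4]$ and integers $B\ge2$, $\Delta\ge1$, and put
\begin{equation}\label{eq:param}
K=B^\Delta,\qquad r=4\Delta\,2^B\,64^\Delta/\delta^2.
\end{equation}
The \textit{epochs} are the elements of $[B]^\Delta$, in lexicographic order.

\begin{definition}[contexts, labels and keys]
A \textit{context} is a sequence $u=(u_1,\dots,u_j)$, $0\le j\le\Delta$, of bit strings with lengths $0\le|u_i|<B$. Put $k(u)=(|u_1|+1,\dots,|u_j|+1)$. The context is \textit{complete} if $j=\Delta$, in which case $k(u)$ is an epoch. Its \textit{ancestors} are $(u_1,\dots,u_i)$ for $1\le i\le j$, and its \textit{children} are the contexts $(u,s)$ with one more entry.

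A \textit{label} is a sequence $v=(v_1,\dots,v_j)$, $1\le j\le\Delta$, of bit strings with lengths $1\le|v_i|\le B$. Deleting the last bit of every $v_i$ gives a context $v^-$.

A \textit{key} $\tau$ assigns a string $\tau_\pi\in\{0,1\}^B$ to every $\pi\in[B]^j$, $0\le j<\Delta$. A label $v$ is \textit{true} for $\tau$ if each $v_i$ is a prefix of $\tau_{(|v_1|,\dots,|v_{i-1}|)}$.
\end{definition}
Every key has exactly $B+\dots+B^\Delta\le2K$ true labels. Given a key and an epoch $k$, let $u^\tau(k)$ be the complete context whose $i$th entry consists of the first $k_i-1$ bits of $\tau_{(k_1,\dots,k_{i-1})}$. Its epoch is $k$.

\begin{lemma}[guessing online]\label{lem:online}
Let $\tau$ be uniformly random, fix an epoch $k$, and condition on $(u^\tau(k'))_{k'\le k}$. If $v^-$ is an ancestor of $u^\tau(k)$, then $v$ is true with conditional probability at least $2^{-\Delta}$.
\end{lemma}
\begin{proof}
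Such a label is true exactly when, for each $i$, the last bit of $v_i$ equals bit number $k_i$ of $\tau_{(k_1,\dots,k_{i-1})}$. This bit occurs in $u^\tau(k')$ only if $k'$ agrees with $k$ in its first $i-1$ entries and $k_i'>k_i$, which implies $k'>k$. Hence these bits, at most $\Delta$ in number, remain independent and uniform under the conditioning.
\end{proof}

\begin{definition}[cover]
A \textit{cover} is a pair $(P,E)$ of a set of labels and a set of epochs, with $|P|+|E|\le r$, such that every complete context $u$ either has $k(u)\in E$ or has an ancestor of the form $v^-$ with $v\in P$.
\end{definition}
For a distribution $p$ on complete contexts, let $p(u)$ be the probability that the context drawn has $u$ as an ancestor. The empty context has $p$-value one.

\begin{lemma}[guessing with a known distribution]\label{lem:cover}
For every $p$ there is a cover $(P,E)$ such that, for every key $\tau$,
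\[
\sum_{v\in P\text{ true for }\tau}p(v^-)\le\delta\,2^{-\Delta}.
\]
\end{lemma}
\begin{proof}
For an incomplete context $u$ and a bit string $s$, let $M(u,s)$ be the sum of $p(u,s')$ over the children $(u,s')$ for which $s$ is a prefix of $s'$. Then $M(u,s0)+M(u,s1)\le M(u,s)\le p(u)$. For $|s|<B$ choose a bit $\beta(u,s)$ that points to the lighter side, so that
\[
M\big(u,\,s\beta(u,s)\big)\le\tfrac12M(u,s).
\]
For a non-empty context $u$, let $\hat u$ be the label obtained by appending to each $u_i$ the bit $\beta((u_1,\dots,u_{i-1}),u_i)$. Thus $\hat u^-=u$.

Fix a key $\tau$, and call $u$ \textit{exposed} if it is empty or $\hat u$ is true. A child $(u,s)$ is exposed exactly when $u$ is exposed and $s\beta(u,s)$ is a prefix of $\tau_{k(u)}$. List the exposed children of $u$ as $(u,s^1),(u,s^2),\dots$ by increasing length. Since all the strings involved are prefixes of $\tau_{k(u)}$, the string $s^i\beta(u,s^i)$ is a prefix of $s^{i+1}$. Hence $M(u,s^{i+1})\le\frac12M(u,s^i)$, and so $p(u,s^i)\le2^{1-i}p(u)$. It follows that
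\[
\sum_i\sqrt{p(u,s^i)}\le\frac{\sqrt{p(u)}}{1-2^{-1/2}}\le4\sqrt{p(u)}.
\]
By induction on the number of entries,
\begin{equation}\label{eq:sqrt}
\sum_{u\text{ non-empty and exposed}}\sqrt{p(u)}\le\sum_{j=1}^\Delta4^j\le2\cdot4^\Delta.
\end{equation}

Let $\theta=\delta^264^{-\Delta}/4$. Call $u$ \textit{heavy} if $p(u)\ge\theta$, and \textit{light} otherwise. Let $P$ consist of the labels $\hat u$ of the light children of heavy contexts, and let $E$ consist of the epochs of the heavy complete contexts. These sets do not depend on $\tau$. The empty context is heavy, so a complete context that is not heavy has an ancestor that is a light child of a heavy context. For each $j$, at most $1/\theta$ contexts with $j$ entries are heavy, and each has at most $2^B-1$ children. Thus $|P|+|E|\le\Delta2^B/\theta=r$, and $(P,E)$ is a cover.

A light context satisfies $p(u)\le\sqrt{\theta}\sqrt{p(u)}$. By \eqref{eq:sqrt}, the sum in the lemma is at most $2\cdot4^\Delta\sqrt\theta=\delta2^{-\Delta}$.
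\end{proof}

\section{The Lower Bound}
We first note that the player can be confined to mixtures of the answers received. This follows from the feasibility requirement in Definition \ref{def:player}, and the proof is in the appendix.

\begin{lemma}\label{lem:hull}
Suppose that an instance satisfies Assumption \ref{ass}, that $\mX\subseteq\mB_+(1/2)$, and that $\ox$ has finite range. Append to the player's space a coordinate that vanishes on $\mX$ and is ignored by $\ell$ and $\ox$. On the resulting instance, almost surely, every $x_t$ lies in the convex hull of the answers received so far from $\ox$.
\end{lemma}

This settles the case $\rho<\ax$ of Theorem \ref{thm:main}. Take $\mX=[\frac1{2\ax},\frac12]$, $\mY=\{1\}$, $\ell(x,y)=xy$, $S=\{\frac1{2\ax}\}$, and let $\ox$ always answer $\frac12$. Then $\bar\ell_T=\frac12$.

From now on $\rho\ge\ax$. Put $\rho'=\rho/\ax$. Let $\nu=\ay$ if $\rho<\ax\ay^{-1}$, and $\nu=0$ otherwise. In both cases $\rho'\nu<1$. We use Section \ref{sec:tree} with $\delta=(1-\rho'\nu)/(4+2\rho')$, so that
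\begin{equation}\label{eq:delta}
(1-3\delta)-\rho'(\nu+2\delta)=\delta.
\end{equation}

\subsection{The instance}
In the scalar game of an epoch, the player guesses $K$ secret symbols and hides in one of $\lceil K/\delta\rceil$ spots. The adversary tests one of the guesses and searches $K$ spots. The player pays one unit if the tested guess is wrong, and one unit if found.

Let the alphabet $\Sigma$ be the set of non-zero vectors in $\mathbb F_2^f$, where $f$ is least such that $q:=|\Sigma|\ge K^{10}$. For $s\in\Sigma$ define non-negative vectors indexed by $\xi\in\mathbb F_2^f$:
\[
\phi_s(\xi)=2^{1-f/2}\,\one[s\cdot\xi=1],\qquad\psi_s(\xi)=2^{1-f/2}\,\one[s\cdot\xi=0].
\]
Both have squared norm $2$. Two distinct non-zero vectors over $\mathbb F_2$ are linearly independent, so $\ip{\phi_s}{\psi_{s'}}=\one[s\ne s']$. The instance depends on a \textit{secret} $\sigma$, which consists of a symbol $\sigma_{k,i}\in\Sigma$ for every epoch $k$ and every $i\in[K]$.

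\paragraph*{The player's actions.}
A \textit{ticket} for epoch $k$ is a triple $(k,g,a)$, with guesses $g\in\Sigma^K$ and a spot $a\in[\lceil K/\delta\rceil]$. A pure action consists of a cover $(P,E)$ and one ticket $(k,g^k,a^k)$ for each $k\in E$. Its vector is $x=(x',x'')$, where
\[
x'=\one_P,\qquad x''=\sum_{k\in E}e_k\otimes\Big(\frac1{\sqrt K}\sum_{i=1}^Ke_i\otimes\phi_{g^k_i},\ \ e_{a^k}\Big).
\]
Let $V$ be the set of these vectors, and let $\mX=\conv(V\cup\ax^{-1}V)$. The oracle $\ox$ returns a minimizer over $V$, so it has ratio $\ax$. Here and below, ties are broken by a fixed rule. All points of $\mX$ have norm at most $R_\mX=\sqrt{3r}$.

\paragraph*{The adversary's actions.}
A pure action consists of a complete context $u$, a set $H$ of $K$ spots, and a test vector $\zeta$. The test is either \textit{public}, meaning that $\zeta=0$ or $\zeta=\nu\,e_i\otimes\psi_s$ for some $i\in[K]$ and $s\in\Sigma$, or it is the $i$th \textit{secret test} $\zeta=e_i\otimes\psi_{\sigma_{k(u),i}}$ for some $i\in[K]$. The vector of the action is $y=(y',y'')$, where
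\[
y'=\one_{\{\text{ancestors of }u\}},\qquad y''=e_{k(u)}\otimes\Big(\zeta,\ \ \frac1{\sqrt K}\one_H\Big).
\]
Let $\mY$ be the convex hull of these vectors. Its points have norm at most $R_\mY=\sqrt{\Delta+3}$.

If $\nu=\ay$, the oracle $\oy$ returns the best pure action with a public test. This has ratio $\ay$: multiplying the secret test of an action $y$ by $\nu$ gives a public action that is at least $\nu y$. This oracle does not depend on $\sigma$.

If $\nu=0$, we use an exact oracle. For a triple $(k,i,s)$, let $\mathcal O_{k,i,s}(c)$ maximize $c$ over the public pure actions together with all vectors of the above form that have epoch $k$ and $\zeta=e_i\otimes\psi_s$. This map does not depend on $\sigma$. We let $\oy(c)$ be the best of the $K^2$ vectors $\mathcal O_{k,i,\sigma_{k,i}}(c)$.

\paragraph*{The loss and the target.}
The loss has a coordinate $0$ and one coordinate for each label $v$:
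\[
\ell_0(x,y)=\ip{x''}{y''},\qquad\ell_v(x,y)=x'(v)\,y'(v^-).
\]
It is bi-linear with non-negative coefficients, and
$\|\ell(x,y)\|^2\le\|x''\|^2\|y''\|^2+\|x'\|^2\|y'\|^2\le\|x\|^2\|y\|^2$.

We call $\sqrt K\ell_0$ the \textit{penalty}. Between pure actions it is zero if the player holds no ticket for the epoch $k=k(u)$. If the player holds $(k,g,a)$, the penalty is $\one[a\in H]$ plus a test term. That term equals $\one[g_i\ne\sigma_{k,i}]$ for the $i$th secret test, and is at most $\nu$ for a public test.

For a key $\tau$, let $W_\tau$ have entry $\sqrt K$ in coordinate $0$, entry $2^\Delta$ at every true label, and zeros elsewhere. Its norm does not depend on $\tau$ and is at most $2^\Delta\sqrt{3K}$. Define $S=\ax^{-1}S_0$, where
\[
S_0=\{s\in\mB_+(R_\mX R_\mY):\ \ip{W_\tau}s\le\nu+2\delta\ \text{ for every key }\tau\}.
\]
Only $\mY$, and possibly $\oy$, depends on $\sigma$. No part of the instance singles out a key.

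\begin{lemma}\label{lem:approachable}
For every $\sigma$, the set $S$ is approachable.
\end{lemma}
\begin{proof}
Write $y\in\mY$ as a mixture of pure actions, and let $p$ be the distribution of its context. Take the cover $(P,E)$ of Lemma \ref{lem:cover}. For each $k\in E$ take the correct guesses $g^k_i=\sigma_{k,i}$ and a uniformly random spot. Let $x\in\conv V$ be the mean of this action.

Against any pure action of the adversary, the test term is at most $\nu$, and the player is found with probability at most $\delta$. Hence $\sqrt K\ell_0(x,y)\le\nu+\delta$. Also $\ell_v(x,y)=\one[v\in P]\,p(v^-)$, so by Lemma \ref{lem:cover} the labels contribute at most $\delta$ to $\ip{W_\tau}{\ell(x,y)}$, for every $\tau$. Thus $\ell(x,y)\in S_0$ and $\ell(\ax^{-1}x,y)\in S$. Apply Theorem \ref{thm:blackwell}.iii.
\end{proof}

To meet Assumption \ref{ass} we divide $\mX$ by $2R_\mX$, $\mY$ by $R_\mY$, and $S$ by $2R_\mX R_\mY$. We also append the coordinate of Lemma \ref{lem:hull}, so that each $x_t$ is a mixture of pure actions already returned by $\ox$. We continue to compute in the unscaled units, and divide the distance by $2R_\mX R_\mY$ at the end.

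\subsection{The adversary}
Draw $\sigma$ and a key $\tau$ uniformly, and draw $U_1,\dots,U_T$ uniformly from $[0,1)$, all independently. Round $t$ belongs to the epoch $k_t$ of lexicographic rank $\lceil K(t-U_t)/T\rceil$. The sequence $(k_t)$ is non-decreasing, each value of $k_t$ has probability at most $T/K$, and each epoch contains at most $T/K+2$ rounds.

Let $\mu_t$ be the probability that the mixture $x_t$ holds a ticket for $k_t$. It is the sum of the spot coordinates of $x_t$ for that epoch, so the adversary can read it from $x_t$. The adversary keeps a pointer $i$ for each epoch, initially $0$. It selects the test $\zeta=0$ when $i=0$ and the $i$th secret test otherwise. In round $t$ the adversary acts as follows.
\begin{enumerate}
\item Take the context $u^\tau(k_t)$, and let $H$ be the $K$ spots of epoch $k_t$ with the largest weights in $x_t$.
\item While $i<K$ and the penalty of $x_t$ under $H$ and the selected test is less than $\mu_t-\delta$, increase $i$ by one. We say that this \textit{opens} the symbol $\sigma_{k_t,i}$ for the new value of $i$.
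\item Play this context, the set $H$ and the selected test.
\end{enumerate}
An epoch is \textit{exhausted} if its pointer ever reaches $K$. Let $X$ be the number of exhausted epochs.

\begin{lemma}\label{lem:score}
Against this adversary, both of the following hold:
\[
i.\ \ \E\ip{W_\tau}{\bar\ell_T}\ge1-\frac{rT}K,\qquad
ii.\ \ \E\ip{W_\tau}{\bar\ell_T}\ge1-\delta-\E\min\Big\{1,\Big(\frac1K+\frac2T\Big)X\Big\}.
\]
\end{lemma}
\begin{proof}
By the definition of a cover,
\[
\sum_{v:\ v^-\text{ is an ancestor of }u^\tau(k_t)}x_t'(v)\ \ge\ 1-\mu_t.
\]
Condition on $\sigma$, on $U_1,\dots,U_T$, on the player's coins, and on $(u^\tau(k))_{k\le k_t}$. This determines $x_t$ and $y_t$. By Lemma \ref{lem:online}, the label coordinates contribute at least $1-\mu_t$ to the conditional expectation of $\ip{W_\tau}{\ell(x_t,y_t)}$. Coordinate $0$ contributes the penalty, which is non-negative.

A pure action holds at most $r$ tickets, and $k_t$ is independent of $x_t$. Hence $\E\mu_t\le rT/K$, which proves i. In an epoch that is not exhausted, the penalty is at least $\mu_t-\delta$ in every round. Exhausted epochs contain at most $(T/K+2)X$ rounds, and $\mu_t\le1$. This proves ii.
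\end{proof}

It remains to bound $X$. The next lemma says that a call to $\oy$ lets the player anticipate only a constant number of symbols. Let $Q=0$ if $\nu=\ay$, and $Q=\qy$ if $\nu=0$. A \textit{listing rule} names, just before each opening, a list of at most $K^3$ elements of $\Sigma$. The list may depend on the position being opened, on $x_t$, and on the answers of $\ox$ so far. An opened symbol is \textit{listed} if it belongs to its list.

\begin{lemma}\label{lem:list}
Suppose $Q<\infty$. For any listing rule, the probability that at least $4Q+2$ opened symbols are listed is at most $1/q$.
\end{lemma}
\begin{proof}
Fix all randomness except $\sigma$. For a sequence $\omega$ of $Q$ triples $(k,i,s)$, consider a modified run in which the $j$th call to $\oy$ is answered by $\mathcal O_{\omega_j}$. If $\nu=\ay$, then $\omega$ is empty and we leave the oracle as it is. Stop the modified run if the player exceeds a budget or leaves the convex hull of the answers of $\ox$. There are $(K^2q)^Q\le q^{2Q}$ sequences $\omega$, and the real run coincides with the modified run for at least one of them.

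For fixed $\omega$, nothing in the modified run reads a symbol of $\sigma$ before it is opened. So each opened symbol is listed with conditional probability at most $K^3/q$, given the past. There are at most $K^2$ openings. The probability that at least $J=4Q+2$ of them are listed is therefore at most
\[
\binom{K^2}J\Big(\frac{K^3}q\Big)^J\le\Big(\frac{K^5}q\Big)^J\le q^{-J/2}=q^{-2Q-1}.
\]
A union bound over $\omega$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:exhausted}
Let $N\ge1$ satisfy $K\ge r^2N$. Suppose that one of the following holds:
\[
\text{(a) }\qx\le N^2;\qquad\text{(b) }Q\le N^2\text{ and }T\le N^2;\qquad\text{(c) }Q\le N^2\text{ and }\qx\le N^3.
\]
Then $X\le N/r$ with probability at least $1-1/q$.
\end{lemma}
\begin{proof}
A ticket is \textit{issued} when it first appears in an answer of $\ox$. At most $r\qx$ tickets are issued, and $x_t$ uses only issued tickets.

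(a) As long as at most $K$ tickets have been issued for an epoch, $H$ contains every spot of positive weight. The penalty is then $\mu_t$, and the pointer stays at $0$. Hence $X\le r\qx/K\le N/r$.

(b) When $\sigma_{k,i}$ is about to be opened in round $t$, list each $s$ such that, with probability greater than $\delta$, the mixture $x_t$ holds a ticket $(k,g,a)$ with $g_i=s$. This probability is a linear function of $x_t$, and the list has at most $1/\delta\le K^3$ elements. If the symbol is not listed, its test alone gives a penalty of at least $\mu_t-\delta$, and the loop ends. So each round opens at most one unlisted symbol. An exhausted epoch accounts for $K$ openings. By Lemma \ref{lem:list}, with probability at least $1-1/q$,
\[
KX\le T+4Q+2\le7N^2.
\]

(c) When $\sigma_{k,i}$ is about to be opened, list the guesses $g_i$ of all tickets issued so far for epoch $k$. There are at most $r\qx\le K^3$ of them. Call these tickets \textit{old}, and call later tickets for epoch $k$ \textit{new}. Suppose that the symbol is not listed. Then every old ticket fails the $i$th secret test. While there are at most $K$ new tickets, the weight of $H$ is at least their total weight in $x_t$. The two parts of the penalty then add up to at least $\mu_t$. Thus the pointer cannot leave $i$ until more than $K$ new tickets have been issued. As in (a), it also cannot leave $0$ until more than $K$ tickets have been issued.

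Consequently, each increase of a pointer is charged either to a listed symbol, or to more than $K$ tickets issued while the pointer held its previous value. Nothing is charged twice. By Lemma \ref{lem:list}, with probability at least $1-1/q$,
\[
KX\le r\qx/K+4Q+2\le7N^2.
\]

In (b) and (c) we conclude that $X\le7N/r^2\le N/r$.
\end{proof}

\subsection{Putting everything together}
\begin{theorem}\label{thm:lower}
Let $\rho\ge\ax$ and $\eta>0$. There is $c=c(\eta,\rho,\ax,\ay)>0$ such that every $(T,\qx,\qy)$-player has
\[
\E\,d\big(\bar\ell_T,(\rho S)_\downarrow\big)\ge c\,N_*^{-1/2-\eta}
\]
against some adversary, on some instance that satisfies Assumption \ref{ass} and has dimensions polynomial in $N_*$.
\end{theorem}
\begin{proof}
Let $N=N_*\ge1$. Choose $B$ so large that $\kappa=7/\log_2B$ satisfies $\kappa<\frac12$ and $(\frac12+\kappa)/(1-2\kappa)\le\frac12+\eta$. Implied constants below depend only on $B$ and $\delta$. Since $\Delta\le2^\Delta$, \eqref{eq:param} gives $r=O(128^\Delta)=O(K^\kappa)$. We may therefore take the least $\Delta$ for which $K\ge r^2N$. By minimality $K\le Br^2N$, and so $K=O(N^{1/(1-2\kappa)})$. There are $O(2^{(B+1)\Delta})$ labels and contexts, and $q\le2K^{10}$. All dimensions are thus polynomial in $K$, and hence in $N$.

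We claim that
\begin{equation}\label{eq:score}
\E\ip{W_\tau}{\bar\ell_T}\ge1-3\delta.
\end{equation}
If $T\le N$, this follows from Lemma \ref{lem:score}.i, because $rT/K\le1/r\le\delta$.

Suppose that $T>N$. We check that Lemma \ref{lem:exhausted} applies. If $\qx\le N^2$, we are in case (a). Otherwise $Q\le N^2$: either $\rho<\ax\ay^{-1}$ and $Q=0$, or $N_{\rm sim}\le N$, which now forces $\qy\le N^2$. Moreover $N_{\rm obs}\le N$, so $T\le N^2$ or $\qx\le N^3$. These are cases (b) and (c). Thus, except with probability $1/q\le\delta$,
\[
\Big(\frac1K+\frac2T\Big)X\le\frac3N\cdot\frac Nr\le\delta,
\]
and Lemma \ref{lem:score}.ii gives \eqref{eq:score}.

For every key, $W_\tau\ge0$ and $h_{\rho S}(W_\tau)\le\rho'(\nu+2\delta)$. By \eqref{eq:dist}, \eqref{eq:delta} and \eqref{eq:score}, the expected distance in the normalized instance is at least
\[
\frac{\delta}{2R_\mX R_\mY\|W_\tau\|}\ \ge\ \frac{\delta}{12\cdot2^\Delta\sqrt{r\Delta K}}\ \ge\ \frac1{r\sqrt K}\ =\ \Omega\big(K^{-1/2-\kappa}\big)\ =\ \Omega\big(N^{-1/2-\eta}\big).
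\]
The expectation includes the draw of $\sigma$, so the bound holds for some fixed $\sigma$. By Lemma \ref{lem:approachable}, the corresponding normalized instance satisfies Assumption \ref{ass}.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. The argument also covers the two scenarios of \cite{gm} in which only one action set is given by an oracle. Case (a) never uses the secrecy of $\sigma$, so it applies when $\mY$ is known. Case (b) uses only that $x_t\in\conv V$, so it applies when $\ax=1$ and $\mX$ is known. Hence the exponent in the $O(T^2)$ call bounds that \cite{gm} proves for these two scenarios is optimal as well. We do not know whether the factor $N_*^{-\eta}$ in the lower bound can be removed.

\appendix
\section{Proof of Lemma \ref{lem:ogd}}
Let $\gamma=R\sqrt N/G$. Projection onto $\mB_+(R)$ does not increase the distance to $z^*$, so
\[
\|z_{i+1}'-z^*\|^2\le\|z_i-\gamma p_ic_i-z^*\|^2\le\|z_i'-z^*\|^2-2\gamma p_i\ip{c_i}{z_i-z^*}+\gamma^2p_i^2G^2.
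\]
Sum over $i$, and use $\|z_1'-z^*\|\le R$ and $\sum_ip_i^2\le2/N$. This gives
\[
\sum_ip_i\ip{c_i}{z_i-z^*}\le\frac{R^2}{2\gamma}+\frac{\gamma G^2}N=\frac{3RG}{2\sqrt N},
\]
as claimed. \qed

\section{Proof of Lemma \ref{lem:hull}}
Let $e$ be the unit vector of the appended coordinate. For a subset $F$ of the range of $\ox$, define
\[
\mX_F=\conv\big(F\cup(\mX+e/2)\big)\subseteq\mB_+.
\]
Since $\ell$ ignores $e$, the instance $(\mX_F,\mY,\ell,S)$ satisfies Assumption \ref{ass}. Give it the oracle that answers $\ox(c)$ if this point is in $F$, and answers an exact minimizer over $\mX_F$ otherwise. For $c\ge0$, the minimum of $c$ over $\mX_F$ is at least its minimum over $\mX$. Hence this oracle has ratio $\ax$.

Run the player on both instances with the same coins, the same $\oy$, and the same adversary, whose strategy we extend arbitrarily to plays outside $\mX$. Fix $t$, and consider the event that, on the original instance, the set of answers received before $x_t$ is played is exactly $F$. On this event the two runs agree up to and including $x_t$. The player is almost surely feasible in both, so almost surely on this event
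\[
x_t\in\mX\cap\mX_F=\conv F.
\]
There are finitely many pairs $(t,F)$, and the lemma follows. \qed

\end{document}
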